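# One-Shot Visibility Maximization in Symmetric OSNs: Near-Tight Bounds on the Sketch Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the visibility maximization problem of Zheng, Xie and Lui, a trusted server selects $m$ new friends for a requester from sketches of the users' visible sets. This paper asks how long the sketches must be if each of the $n$ users answers only once and friendship is symmetric, so that either endpoint of a link can report it. With shared randomness, we show that a factor-2 approximation for a newly joined requester requires and admits $\min\{m,n/m\}$ bits in the longest sketch, up to polylogarithmic factors. The cost therefore rises with the quota, peaks near $\sqrt n$, and then falls. The upper bound uses only k-minimum values (KMV) sketches. The main result is the lower bound. It holds for arbitrary sketches, an unbounded server and every polylogarithmic approximation factor, even in unweighted networks where everyone is available. It also determines, up to polylogarithmic factors, the distributed sketching complexity of approximately maximizing the number of vertices dominated by $m$ vertices.**

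***Index Terms*—Approximation algorithms, distributed sketching, KMV sketch, lower bounds, social visibility.**

## I. Introduction

A user of an online social network (OSN) can reach more people by acquiring a few well-placed friends. Zheng, Xie and Lui [1] study how such a requester can choose $m$ of them without seeing anyone's audience. In their framework, users send KMV sketches [2] to a trusted server, which queries them repeatedly with fresh hash functions. Their experiments show the loss against exact greedy selection growing with $m$.

It would be more convenient if each user uploaded one sketch and went offline. Whether a short sketch can suffice is unclear, as three informal examples show.

*Example 1:* There are $100m$ candidates, all friends with the same crowd of $ms/100$ users. Among them, $m$ good candidates each have $s$ private friends as well. A good candidate's KMV sketch of size $k$ contains about $100k/m$ private friends. Small sketches show only the crowd.

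*Example 2:* In a Facebook-like network, the private friends of Example 1 have sketches too. Each has one friend and can name her in $\log n$ bits. The server then finds all good candidates.

*Example 3:* One could hide these links by giving each private friend many other friends. But if everyone is available, adding far more than $s$ links per user creates other good solutions. With far fewer than $s$, a small sample of each user's friends still points to the good candidates many times.

Symmetry thus defeats the obvious hard instances. We ask: *(1) How much can a one-shot scheme gain from symmetry? (2) Can another kind of sketch do much better than KMV?* Our contributions are:

- For every symmetric network, one KMV sketch of size $\tilde O(\min\{m,L/m\})$ per user gives a near-$(1-1/e)$ approximation of the best final visibility. Here $L\le n$ is any known bound on the joint audience of $m$ users. For $L=n$, this follows from the techniques of [3], [4].
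- Every one-shot scheme with approximation factor $\alpha$ needs $\min\{m,L/m\}/(\alpha\log n)^{O(1)}$ bits from some user. This holds for unweighted symmetric networks with an isolated requester and everyone available. We know of no earlier polynomial lower bound for this problem when both endpoints see every link.

Section II formulates the problem. Section III gives the algorithm and Section IV the lower bound. Section V discusses related work, and Section VI concludes. All proofs are in the Appendix.

## II. Model & Problem Formulation

### A. The Social Visibility Model

We use the model of [1] with symmetric weights. There are $n\ge2$ users, and a link of weight $w$ has length $D(w)>0$. The *visible set* $\mathcal V(u,\tau)$ consists of the users within distance $\tau$ of $u$, including $u$. The *local information* of $u$ consists of her links and the members of $\mathcal V(u,\tau)$ with their distances.

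A requester $r$ may add $m$ links of weight $\bar w$, where $D(\bar w)\le\tau$. She chooses from a set $A$ of at least $m$ *candidates*, namely the available users other than herself and her neighbors. Call $B(v)\triangleq\mathcal V(v,\tau-D(\bar w))$ the *audience* of $v$. As in [1, Lemma 1], selecting $M\subseteq A$ improves her visibility by
$$\Delta(M)=\Big|\bigcup_{v\in M}B(v)\setminus\mathcal V(r,\tau)\Big|.$$
Let $\Delta^*$ be the maximum over $|M|\le m$. The best final visibility is $F^*\triangleq|\mathcal V(r,\tau)|+\Delta^*$.

*Definition 1 (reach):* An instance has reach at most $L$ if the audiences of any $m$ users, candidates or not, have a union of size at most $L$. We take $m\le L\le n$.

*Definition 2 (plain instance):* In a plain instance, the network is a simple undirected graph, $r$ is isolated, and all other users are candidates. Both $B(v)$ and $\mathcal V(v,\tau)$ equal the closed neighborhood of $v$.

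*Remark:* Plain instances arise with $D(w)=1/(1+w)$, unit weights, $\bar w=3$ and $\tau=3/4$. A user's local information is then her list of friends, and $\Delta(M)$ is the number of vertices dominated by $M$.

### B. The Sketch Size Problem

*Definition 3 (one-shot scheme):* The parameters $n,m,L,r,A,\tau,\bar w$ and a random string are public. In a $b$-bit one-shot scheme, with $b\ge1$, all users simultaneously send $b$ bits to the server. A message depends only on the public data, the sender's identity and her local information. The server outputs $M\subseteq A$ with $|M|\le m$.

*Problem 1 (sketch size):* Find the least $b$ for which a one-shot scheme is $\alpha$-approximate, meaning that $\mathbb E[\Delta(M)]\ge\Delta^*/\alpha$ on every instance of a given class.

*Remark:* As in [1], anonymity rests on a trusted server, which knows the hash function. The requester receives only $M$. Our lower bound applies whether or not a scheme is anonymous.

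Throughout, $\log$ is base 2, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

## III. Algorithmic Framework

### A. Design of the Scheme

By symmetry, $B(u)$ lists both the users whom $u$ would cover and the users who would cover $u$. A sketch can therefore be read in either direction. For $0<\epsilon\le1/2$, put
$$k_1=\Big\lceil\frac{200\,m\ln n}{\epsilon^2}\Big\rceil,\qquad k_2=\Big\lceil\frac{4L\ln(1/\epsilon)}{\epsilon m}\Big\rceil,\qquad k=\min\{k_1,k_2\}.$$
Let $h:[n]\to[n^4]$ be a public uniformly random function. The KMV sketch of a set consists of its $k$ smallest hash values, or all of them if there are fewer.

**Algorithm 1: One-Shot Selection.**

1. *Forward branch* ($k=k_1$). Each candidate $v$ sketches $B(v)$, and $r$ sketches $\mathcal V(r,\tau)$. Let $z$ be the smallest $k$-th value in any sketch, or $n^4$ if there is none. Define $\Delta'$ as $\Delta$ counted only over users with hash at most $z$.
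2. *Reverse branch* (otherwise). Each $u$ with $r\notin\mathcal V(u,\tau)$ sketches $B(u)\cap A$. The server decodes this into a set $A_u$ of candidates. Define $\Delta'(M)$ as the number of such $u$ with $A_u\cap M\ne\emptyset$.
3. The server greedily selects $m$ candidates for the objective $\Delta'$.

### B. Theoretical Guarantee

**Theorem 1:** On every symmetric instance of reach at most $L$, Algorithm 1 runs in polynomial time and uses $O(k\log n)$ bits per user. With probability at least $1-1/n$,
$$\Delta(M)\ge(1-1/e)\Delta^*-\epsilon F^*.$$

*Remark:* The forward branch is the element sampling of [3], [4]. The reverse branch is the degree truncation of [3, Lemma 2.4], with the number of candidates replaced by $L$. For fixed $\epsilon$, the sketch size is $\tilde O(\sqrt L)$ for every quota. If $r$ is isolated, then $F^*=\Delta^*+1\le2\Delta^*$, so the guarantee is multiplicative in $\Delta^*$.

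## IV. Lower Bound

**Theorem 2:** There is an absolute constant $c>0$ such that the following holds for all $1\le m<n$, $m\le L\le n$ and $\alpha\ge1$. Every $b$-bit one-shot scheme that is $\alpha$-approximate on plain instances of reach at most $L$ satisfies
$$b\ge\frac{c\,\min\{m,\,L/m\}}{\alpha^{20}\log^{29}n}.$$

Taking $L=n$ in Theorems 1 and 2 gives the following.

**Corollary 1:** For $2\le\alpha\le(\log n)^{O(1)}$, the optimal sketch size is $\tilde\Theta(\min\{m,n/m\})$. This holds both for plain instances and for all symmetric instances with an isolated requester.

*Remark:* The bound is asymptotic, and its constants and logarithmic powers are not optimized. At $m=\lfloor\sqrt n\rfloor$, even a factor $n^{o(1)}$ needs $n^{1/2-o(1)}$ bits.

### A. Key Idea of the Lower Bound

In view of Example 3, we do not try to hide which candidates have many private friends. We hide how these friends overlap. We plant groups of candidates of two kinds, whose intersection statistics agree up to order $t$ but whose unions differ greatly. To tell them apart, the server must learn about more than $t$ planted links at a single user.

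Random background links keep that user from identifying the planted ones. However, her background neighbors could help the server subtract the noise. We therefore split the background into independent layers, and show that almost no user is exposed in any layer. The information that remains decays exponentially in the order of the statistic.

### B. The Hard Instance

Rounding up, assume that $\alpha$ is an integer. Set
$$t=\lceil3\log n\rceil,\quad \beta=1200\alpha t,\quad \Gamma=100\alpha\beta,\quad T=2\Gamma t^2,$$
$$\eta=\frac1{\Gamma T},\quad p=\frac1{2\Gamma m},\quad d=10^6T^5b,\quad R=\frac dp,$$
$$g=\beta\lfloor m/T\rfloor,\quad S=\lceil5\Gamma TR/g\rceil,\quad N=gS.$$
Note that $\Gamma=\Theta(\alpha^2t)$ and $T=\Theta(\alpha^2t^3)$. If $b$ violates Theorem 2 with a sufficiently small $c$, then
$$m\ge576\,\Gamma T^4d\ln n\qquad\text{and}\qquad L\ge8\Gamma TR.\tag{1}$$
We assume (1) from now on. It implies $\beta m/(2T)\le g\le\beta m/T$ and $N+TR+m\le L$.

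**Lemma 1 (patterns):** There are distributions $\nu_0,\nu_1$ on subsets $Z\subseteq[T]$ such that:

1. $\Pr_{\nu_0}[J\subseteq Z]=\Pr_{\nu_1}[J\subseteq Z]$ whenever $|J|\le t$;
2. under both, $\Pr[i\in Z]\le t/T$ for each $i$;
3. $\Pr_{\nu_1}[Z\ne\emptyset]\ge0.3$ and $\Pr_{\nu_0}[Z\ne\emptyset]\le1/\Gamma$.

The network is bipartite. One side has $T$ *layers* of $R$ users each, called *rows*. The other side is a set $C$ of $N$ users, called *columns*. All remaining users, including $r$, are isolated. The reach is thus at most $N+TR+m\le L$. The link set is the union of two independent parts.

**Background.** Independently for each layer $i$ and column $u$, the *type* of $u$ in layer $i$ is *dense* with probability $\eta$ and *light* otherwise. The links from $u$ to layer $i$ form a vector $X^i_u\in\{0,1\}^R$. Given the types, all entries are independent, with mean $1/2$ for a dense type and $p$ for a light type. Users are not told the types.

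**Gadgets.** There are $g$ independent gadgets. Gadget $a$ is *real* with probability $1/\beta$ and a *decoy* otherwise. It picks a uniform row $v_{a,i}$ in each layer $i$, and a uniform sequence of $S$ distinct columns. For each of these columns $u$, it draws an independent pattern $Z$, from $\nu_1$ if real and from $\nu_0$ otherwise. It then links $u$ to $v_{a,i}$ for all $i\in Z$.

### C. What the Sketches Reveal

Put $\Lambda\triangleq72\,d\ln(1/p)/\eta$. Since $1/p\le n$, condition (1) gives $m\ge8T^3\Lambda$.

**Lemma 2 (few columns are exposed):** Let $X$ be a matrix with $R$ rows and any number of columns, generated like one background layer. Each row emits $2b$ bits determined by its entries, and each column emits $b$ bits determined by its entries. Let $\Pi^{-u}$ denote all messages except that of column $u$. Then at most $\Lambda$ columns satisfy
$$I(X_u;\Pi^{-u}\mid u\text{ is light})>4b.$$

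*Remark:* The bound does not depend on the number of columns. Counting the bits sent would allow a constant fraction of them to be exposed.

**Lemma 3 (high orders stay hidden):** Let $(\omega_i,X^i,Y_i)$, $i\in[T]$, be independent triples. Suppose $(\omega_i,X^i)$ is distributed as the type and entries of one column in one layer, $Y_i$ takes finitely many values, and $I(X^i;Y_i\mid\omega_i=\text{light})\le4b$. Let $\pi$ be a $b$-bit function of $(X^1,\dots,X^T)$, and let $v\in[R]^T$ be uniform and independent of the triples. Put $\xi_i=X^i_{v_i}/p_i-1$, where $p_i\in\{p,1/2\}$ is the mean for type $\omega_i$. For every function $\sigma=\sigma(Y,\pi,v)\in[0,1]$ and every $J\subseteq[T]$,
$$\Big|\mathbb E\Big[\sigma\prod_{i\in J}\xi_i\Big]\Big|\le2(2T)^{-|J|}.$$

*Remark:* The layers are not independent given the messages, because a column's message depends on all of them. The proof of the next lemma restores independence by revealing every other column in all layers but a random one.

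**Lemma 4 (gadgets look alike):** For every deterministic $b$-bit scheme, every gadget $a$ and every layer $i$,
$$\big|\Pr[v_{a,i}\in M\mid a\text{ is real}]-\Pr[v_{a,i}\in M\mid a\text{ is a decoy}]\big|\le1/\beta.$$

*Remark:* Lemma 4 implies that the server selects only $O(m/\beta)$ rows of real gadgets in expectation. The optimum can spend a constant fraction of the quota on them.

## V. Related Work

**Application perspective.** Zheng, Xie and Lui [1] introduced the problem and an adaptive algorithm, without communication lower bounds. Cohen *et al.* [5] use bottom-$k$ sketches for influence maximization with access to the graph. Bateni, Esfandiari and Mirrokni [3] and McGregor and Vu [4] give the coverage summaries behind Section III. Assadi and Khanna [6] prove communication lower bounds for maximum coverage with the sets partitioned among machines. In their model the elements send nothing, so the shortcut of Example 2 does not arise.

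Chierichetti *et al.* [7] show that approximating the neighborhood size of every vertex set takes $\Omega(n^2)$ bits. Selection is easier: the summary of [3] has size $\tilde O(n)$, which is polylogarithmic per user on average. Lower bounds on the size of a central summary therefore cannot give Theorem 2.

**Methodology perspective.** On plain instances, Definition 3 is the distributed sketching model [8], [9] with shared randomness. Known lower bounds there include $\Omega(\log^3n)$ for spanning forests [10], $\Omega(n^{1/2-\epsilon})$ for maximal matching and maximal independent set [11], and $\Omega(n)$ for breadth-first search trees [12]. Polynomial bounds for connectivity with exponentially small error appear in [13].

We borrow from [10], [11] the idea of hiding important links among links to commonly shared vertices. A recurring device in that literature is to bound the total number of bits these vertices send. Lemma 2 and the layered background replace this step. Set systems with equal low-order intersections and different unions are due to Linial and Nisan [14]. Related moment matching appears in [15], and interpolation at the squares in [16]. Lemma 3 adapts the moment argument behind one-way communication bounds such as [17] to sparse inputs with side information.

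## VI. Conclusion

For an isolated requester in a symmetric OSN, a one-shot factor-2 approximation costs $\tilde\Theta(\min\{m,n/m\})$ bits in the longest sketch. KMV sketches attain this bound when read in the appropriate direction. Our lower bound does not cover interactive schemes, including the adaptive algorithm of [1]. The trade-off between rounds and sketch size remains open, as does the exact dependence on $\alpha$.

## Appendix: Proofs

### A. Proof of Theorem 1

The function $h$ is injective except with probability $1/(2n^2)$. When it is, the server can compute $\Delta'$ in either branch. Greedy selection attains at least $1-1/e$ of the maximum of a coverage function under a cardinality constraint [18].

*Forward branch.* Every sketched set has at most $F^*$ members. If $F^*<k$, then $\Delta'=\Delta$. Otherwise put $z_0=kn^4/(2F^*)$. In each sketched set, the expected number of members with hash at most $z_0$ is at most $k/2$. By Chernoff's bound, $z>z_0$ except with probability $ne^{-k/6}$.

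Fix $M$ and an integer $z'\in[z_0,n^4]$. The number of users counted by $\Delta(M)$ with hash at most $z'$ is binomial. After scaling by $n^4/z'$, it is within $\epsilon F^*/2$ of $\Delta(M)$, except with probability $2e^{-\epsilon^2k/24}\le2n^{-8m}$. There are at most $n^{m+4}$ pairs $(M,z')$. All the failure probabilities sum to at most $1/n$, and the greedy guarantee gives the claim.

*Reverse branch.* By symmetry, $\Delta'\le\Delta$. It suffices to show that $\max_{|M|\le m}\Delta'(M)\ge(1-\epsilon)\Delta^*$. Let $M^*$ be optimal with $|M^*|=m$. Let $P$ consist of the users counted by $\Delta(M^*)$ for whom $|B(u)\cap A|>k$. If $P$ is empty, we are done. Otherwise $k<L$, which forces $\epsilon m\ge1$.

Start with $H=\emptyset$. While some $u\in P$ has $|A_u\setminus H|>k/2$, add $A_u$ to $H$. After $m$ steps, $H$ would lie in a union of $m$ audiences and have more than $mk/2\ge L$ members. So the process stops earlier, with $|H|\le L$ and $|A_u\cap H|\ge k/2$ for all $u\in P$.

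Let $j=\lfloor\epsilon m\rfloor\ge\epsilon m/2$. Replace $j$ random members of $M^*$ by $j$ independent uniform members of $H$. A user in $P$ is missed by $\Delta'$ with probability at most $e^{-jk/(2L)}\le\epsilon$. Any other user counted by $\Delta(M^*)$ is missed with probability at most $j/m\le\epsilon$. ∎

### B. Proof of Lemma 1

Let $x_0=1/T$ and $x_j=j^2/t^2$ for $j\in[t]$. By Lagrange interpolation, every polynomial $f$ of degree less than $t$ satisfies $f(x_0)=\sum_{j=1}^t\lambda_jf(x_j)$. Since $0<x_0<x_1$,
$$|\lambda_j|\le\prod_{l\in[t]\setminus\{j\}}\frac{l^2}{|l^2-j^2|}=\frac{2(t!)^2}{(t-j)!\,(t+j)!}\le2.$$
Put $c_j=\lambda_jx_0/x_j$. Then $x_0^l=\sum_jc_jx_j^l$ for $1\le l\le t$, and $\sum_j|c_j|\le\sum_j1/(\Gamma j^2)\le2/\Gamma$.

Both distributions draw a number $x$ and then include each $i\in[T]$ independently with probability $x$.

- Under $\nu_0$, take $x=x_j$ with probability $\max\{c_j,0\}/2$.
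- Under $\nu_1$, take $x=x_0$ with probability $1/2$, and $x=x_j$ with probability $\max\{-c_j,0\}/2$.

All remaining probability goes to $x=0$. The first $t$ moments of $x$ agree, which gives property 1. Their common mean is at most $\sum_j|\lambda_j|x_0/2\le t/T$, which gives property 2. Finally, $\Pr_{\nu_1}[Z\neq\emptyset]\ge(1-1/e)/2>0.3$ and $\Pr_{\nu_0}[x\ne0]\le1/\Gamma$. ∎

### C. Proof of Lemma 2

*Step 1: one entry.* For a channel with binary input, let $I_x$ be the mutual information when the input is 1 with probability $x$. We claim that
$$I_p\le\kappa I_{1/2},\qquad\text{where }\kappa=36\,p\ln(1/p).\tag{2}$$
Measure information in nats for this step. Consider an output with probabilities $a_1$ and $a_0$ under inputs 1 and 0. Put $\bar a=pa_1+(1-p)a_0$ and $\delta=(a_1-a_0)^2/(a_1+a_0)$. By Pinsker's inequality for the posterior, this output contributes at least $\delta/4$ to $I_{1/2}$. Its contribution to $I_p$ is
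$$K=pa_1\ln(a_1/\bar a)+(1-p)a_0\ln(a_0/\bar a).$$

Suppose $a_1\le2a_0$, and let $\psi(x)=x\ln(x/a_0)-x+a_0$. Then $0\le\psi(x)\le(x-a_0)^2/a_0$, so $K=p\psi(a_1)-\psi(\bar a)\le3p\delta$.

Suppose instead that $a_1>2a_0$, so that $a_1+a_0\le9\delta$. Using $\bar a\ge pa_1$ and $\bar a\ge(1-p)a_0$, we get $K\le pa_1\ln(1/p)+pa_0\le9p\ln(1/p)\delta$. Summing over outputs proves (2).

*Step 2: one row.* Let $E$ be the set of columns that satisfy the inequality in the lemma. This set is not random. Fix all entries outside $E$, and let $\omega$ be the types in $E$. Consider one row, with entries $x=(x_u)_{u\in E}$ and message $\mu$. A superscript $\circ$ denotes restriction to light columns. By the chain rule,
$$I(x^\circ;\mu\mid\omega)\le\sum_{u\in E}I(x_u;\mu\mid\omega_{-u},x^\circ_{<u},\ \omega_u=\text{light}).$$
The pair $(\omega_{-u},x^\circ_{<u})$ is independent of $(\omega_u,x_u)$. Given this pair, the channel from $x_u$ to $\mu$ does not depend on $\omega_u$. By (2), we may replace "light" by "dense" at the cost of a factor $\kappa$. Conditioning further on the other earlier entries, which are independent of $x_u$, cannot decrease the information. Since $u$ is dense with probability $\eta$,
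$$I(x^\circ;\mu\mid\omega)\le\frac\kappa\eta\sum_{u\in E}I(x_u;\mu\mid\omega,x_{<u})\le\frac{2b\kappa}\eta.$$

*Step 3: all messages.* Given $\omega$ and the entries $X_{E^c}$ outside $E$, the rows are independent and the messages of columns outside $E$ are constant. Hence the full transcript $\Pi$ satisfies
$$I(X_E^\circ;\Pi\mid\omega,X_{E^c})\le 2b\kappa R/\eta+b|E|=b\Lambda+b|E|.$$
The columns, together with their types, are independent. So the left side is at least
$$\sum_{u\in E}(1-\eta)\,I(X_u;\Pi\mid\omega_u=\text{light})\ge2b|E|.$$
Thus $|E|\le\Lambda$. ∎

### D. Proof of Lemma 3

Put $\ell=1620T^2b$ and $q=T\ell+b$. Then $2\le q\le d$ and $3\sqrt{q/d}\le1/(6T)$. Write $|X|$ for the number of ones in a vector $X$.

*Step 1: a moment bound.* For independent light vectors $X^1,\dots,X^j$ and any $\phi:[R]^j\to[-1,1]$, we claim that
$$\Big\|\mathbb E_v\Big[\phi(v)\prod_{i=1}^j\big(X^i_{v_i}/p-1\big)\Big]\Big\|_q\le(6T)^{-j}.\tag{3}$$
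This is trivial for $j=0$. For $j\ge1$, the random variable equals $d^{-1}\sum_{y\in[R]}c_y(X^j_y-p)$. The vector $(c_y)$ is independent of $X^j$, and by induction $\|c_y\|_q\le\gamma\triangleq(6T)^{1-j}$. Apply symmetrization and Khintchine's inequality, and then Minkowski's inequality conditionally on $X^j$. The norm is at most
$$\frac{2\sqrt q}{d}\Big\|\sum_yc_y^2X^j_y\Big\|_{q/2}^{1/2}\le\frac{2\gamma\sqrt q}{d}\,\big\|\,|X^j|\,\big\|_{q/2}^{1/2}.$$
A binomial variable of mean $d$ has $L^q$ norm at most $d+q\le2d$. The bound is therefore at most $3\gamma\sqrt{q/d}$, which proves (3).

*Step 2: bad layers.* Let
$$\rho_i(x,y)=\frac{\Pr[Y_i=y\mid X^i=x,\ \omega_i=\text{light}]}{\Pr[Y_i=y\mid\omega_i=\text{light}]}.$$
Call $i$ *good* if $\omega_i$ is light and $\rho_i(X^i,Y_i)\le2^\ell$, and *bad* otherwise.

Given a light type, $\log\rho_i$ has mean at most $4b$. Its negative part has mean at most 1, because $x\log(1/x)\le1$. By Markov's inequality, $i$ is then bad with probability at most $5b/\ell=(18T)^{-2}$. For a light type we also have $\mathbb E_{v_i}|\xi_i|\le|X^i|/d+1$, whose $L^2$ norm is at most 3. For a dense type, $|\xi_i|=1$. By Cauchy–Schwarz,
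$$\mathbb E\big[\mathbf 1_{i\text{ bad}}\,|\xi_i|\big]\le\eta+\frac3{18T}\le\frac1{3T}.\tag{4}$$

*Step 3: good layers.* Fix $G\subseteq J$, and condition on $(\omega_i,X^i,Y_i,v_i)$ for all $i\notin G$. For each value $y$ of $Y_G$ and each $b$-bit string $a$, define
$$P_{y,a}(x)=\mathbb E_{v_G}\Big[\sigma(y,a,v)\prod_{i\in G}(x^i_{v_i}/p-1)\Big].$$
Let $\mathcal A$ be the event that all of $G$ is good. On $\mathcal A$, the joint law of $(X^G,Y_G)$ is at most $2^{\ell T}$ times the product of its two marginals given light types. By Jensen's inequality and (3),
$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal A}\,\sigma\prod_{i\in G}\xi_i\Big]\Big|^q\le\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_a|P_{Y_G,a}(X^G)|^q\Big]\le2^{\ell T+b}(6T)^{-q|G|}.$$
The conditional expectation on the left thus has absolute value at most $2(6T)^{-|G|}$.

Now split $\mathbb E[\sigma\prod_{i\in J}\xi_i]$ according to the set $G$ of good indices in $J$. By (4) and independence, its absolute value is at most
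$$\sum_{G\subseteq J}2(6T)^{-|G|}(3T)^{-|J\setminus G|}=2(2T)^{-|J|}.\qquad∎$$

### E. Proof of Lemma 4

Fix all gadgets other than $a$. Write $v=(v_1,\dots,v_T)$ for the rows of $a$, $u_1,\dots,u_S$ for its columns, and $Z_1,\dots,Z_S$ for its patterns. We change the laws of the patterns from $\nu_0$ to $\nu_1$ one at a time.

Consider step $j$. Fix $u_l$ and $Z_l$ for all $l\ne j$, and let $Q=\{u_l:l\ne j\}$. The remaining column $u=u_j$ is uniform in $C\setminus Q$, which has at least $N/2$ members. The tuple $v$ is still uniform.

*Step 1: change of measure.* Let $\sigma$ be the indicator of the event in the lemma, evaluated on the network without the links prescribed by $Z_j$. Adding these links amounts to setting entry $v_i$ of $X_u^i$ to 1 for each $i\in Z_j$. This multiplies the joint law of $v$, the types and the background by $\prod_{i\in Z_j}(1+\xi_i)$, with $\xi_i$ defined for column $u$ as in Lemma 3. So the step changes the probability by $\mathbb E[\sigma\Phi]$, where
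$$\Phi=\sum_{J\subseteq[T]}\Big(\Pr_{\nu_1}[J\subseteq Z]-\Pr_{\nu_0}[J\subseteq Z]\Big)\prod_{i\in J}\xi_i.$$
By Lemma 1, only sets with $|J|>t$ contribute.

*Step 2: independent layers.* Let each row $y$ of layer $i$ emit two messages: the one it sends if $y=v_i$, and the one it sends otherwise. These $2b$ bits depend only on its background entries. The message of a column outside $Q$ also depends only on its background entries. None of these functions depends on $u$ or $v$.

Give each column $u'\notin Q$ an independent uniform color $\chi(u')\in[T]$. Let $\mathcal R_u$ consist of:

- the background entries of all columns in $Q$;
- for each $u'\notin Q\cup\{u\}$, its color and the vectors $X^i_{u'}$ with $i\ne\chi(u')$.

Let $Y_i$ consist of the double messages of layer $i$ and the messages of all columns of color $i$ other than $u$. Given $\mathcal R_u$, the variable $Y_i$ depends only on the unrevealed entries of layer $i$. The triples formed by the type of $u$ in layer $i$, $X^i_u$ and $Y_i$ are therefore independent across $i$.

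Moreover, given $\mathcal R_u$, all actual messages are determined by $Y$, $v$ and the message $\pi$ of $u$. So $\sigma$ has the form required by Lemma 3.

*Step 3: exposure is rare.* Call $(u,i)$ *exposed* if, conditionally on the realized value of $\mathcal R_u$,
$$I(X^i_u;Y_i\mid u\text{ is light in layer }i)>4b.$$
This event is independent of $\chi(u)$. Hence
$$\Pr[(u,i)\text{ exposed}]=T\Pr[(u,i)\text{ exposed and }\chi(u)=i].$$

Now fix the whole coloring, the columns in $Q$, and every vector $X^{i'}_{u'}$ with $i'\ne\chi(u')$. Apply Lemma 2 to the matrix formed by layer $i$ and the columns of color $i$. For a column $u$ of this color, the only data fixed beyond $\mathcal R_u$ are its color and its entries in other layers. These do not affect the joint law of its type in layer $i$, $X_u^i$ and $Y_i$. The information in Lemma 2 is therefore exactly the one that defines exposure.

So at most $\Lambda$ columns $u$ of color $i$ have $(u,i)$ exposed. Averaging and summing over $i$ gives
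$$\sum_{u\in C\setminus Q}\ \sum_{i\in[T]}\Pr[(u,i)\text{ exposed}]\le T^2\Lambda.$$
The random column $u$ is thus exposed in some layer with probability at most $2T^2\Lambda/N$.

*Step 4: summing up.* Condition on $u$ and $\mathcal R_u$. The function $\Phi$ is still a difference of two probability densities, so $|\mathbb E[\sigma\Phi]|\le1$. If $u$ is exposed in no layer, Lemma 3 gives
$$|\mathbb E[\sigma\Phi]|\le\sum_{l>t}2\binom Tl(2T)^{-l}\le2^{1-t}.$$
We have $N=gS$, $S\le n$, $g\ge\beta m/(2T)$ and $m\ge8T^3\Lambda$. The total change over the $S$ steps is therefore at most
$$\frac{2T^2\Lambda}{g}+2^{1-t}S\le\frac1{2\beta}+\frac2{n^2}\le\frac1\beta.\qquad∎$$

### F. Proof of Theorem 2

Suppose the theorem fails, so that (1) holds. Draw the network from Section IV-B. By averaging over the public string, some deterministic scheme has $\mathbb E[\Delta(M)]\ge\mathbb E[\Delta^*]/\alpha$.

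*The optimum.* Divide the gadgets into $g/\beta=\lfloor m/T\rfloor$ groups of $\beta$. In each group, select the $T$ rows of the first real gadget, if there is one. This selects at most $m$ rows. A group covers a fixed column by its gadget links with probability at least $(1-1/e)\cdot0.3\cdot S/N\ge1/(6g)$, independently of the other groups. Hence
$$\mathbb E[\Delta^*]\ge N\big(1-e^{-1/(6\beta)}\big)\ge\frac N{12\beta}.\tag{5}$$

*The scheme.* Every user covered by $M$ belongs to one of five classes. We use the bound $\mathbb E[e^W]\le e^{2\mathbb E[W]}$ for binomial $W$.

1. *Rows and members of $M$.* There are at most $TR+m$.

2. *Columns that are dense in some layer.* Their expected number is at most $T\eta N=N/\Gamma$.

3. *Other columns with a background link to $M$.* A row's number of background links to light columns is binomial with mean at most $Np$. The expected maximum over all rows is at most $2Np+\ln n$. This class thus has expected size at most $N/\Gamma+m\ln n$.

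4. *Columns with a link from a decoy.* By Lemma 1, their expected number is at most $gS/\Gamma=N/\Gamma$.

5. *Columns linked to $M$ by a real gadget.* We bound these next.

Let $K$ count the pairs $(a,i)$ with $a$ real and $v_{a,i}\in M$. The expected number of coincidences $v_{a,i}=v_{a',i}$ with $a<a'$ is at most $Tg^2/R\le m$. Hence $\sum_{a,i}\Pr[v_{a,i}\in M]\le2m$. By Lemma 4,
$$\mathbb E[K]=\frac1\beta\sum_{a,i}\Pr[v_{a,i}\in M\mid a\text{ is real}]\le\frac1\beta\Big(2m+\frac{gT}\beta\Big)\le\frac{3m}\beta.$$

The number $W_{a,i}$ of links that gadget $a$ places at $v_{a,i}$ is binomial with mean at most $s\triangleq St/T$. So $\mathbb E[\max\{W_{a,i}-2s,0\}]\le\mathbb E[e^{W_{a,i}-2s}]\le1$. Since $sm\le2tN/\beta$, the fifth class has expected size at most
$$2s\,\mathbb E[K]+gT\le\frac{12tN}{\beta^2}+\beta m=\frac N\Gamma+\beta m.$$

The leftover terms satisfy $TR+m+m\ln n+\beta m\le4TR\le N/\Gamma$. Altogether, by (5),
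$$\mathbb E[\Delta(M)]\le\frac{5N}\Gamma=\frac N{20\alpha\beta}<\frac{\mathbb E[\Delta^*]}\alpha,$$
a contradiction. ∎

## References

[1] S. Zheng, H. Xie, and J. C. S. Lui, "Optimizing social visibility in OSNs with anonymity guarantees: Efficient algorithms and applications," *IEEE Trans. Netw. Sci. Eng.*, 2022, doi: 10.1109/TNSE.2022.3159672.

[2] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla, "On synopses for distinct-value estimation under multiset operations," in *Proc. SIGMOD*, 2007.

[3] M. Bateni, H. Esfandiari, and V. Mirrokni, "Almost optimal streaming algorithms for coverage problems," in *Proc. SPAA*, 2017, arXiv:1610.08096.

[4] A. McGregor and H. T. Vu, "Better streaming algorithms for the maximum coverage problem," in *Proc. ICDT*, 2017.

[5] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck, "Sketch-based influence maximization and computation: Scaling up with guarantees," in *Proc. CIKM*, 2014.

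[6] S. Assadi and S. Khanna, "Tight bounds on the round complexity of the distributed maximum coverage problem," in *Proc. SODA*, 2018.

[7] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins, "Sketching intersection profiles: A simple proof and three applications," 2026, arXiv:2606.13182.

[8] F. Becker, M. Matamala, N. Nisse, I. Rapaport, K. Suchan, and I. Todinca, "Adding a referee to an interconnection network: What can(not) be computed in one round," in *Proc. IPDPS*, 2011.

[9] K. J. Ahn, S. Guha, and A. McGregor, "Analyzing graph structure via linear measurements," in *Proc. SODA*, 2012.

[10] J. Nelson and H. Yu, "Optimal lower bounds for distributed and streaming spanning forest computation," in *Proc. SODA*, 2019.

[11] S. Assadi, G. Kol, and R. Oshman, "Lower bounds for distributed sketching of maximal matchings and maximal independent sets," in *Proc. PODC*, 2020.

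[12] P. Robinson, "Distributed sketching lower bounds for k-edge connected spanning subgraphs, BFS trees, and LCL problems," in *Proc. DISC*, 2023.

[13] P. Robinson and M. M. Tan, "Polynomial lower bounds for distributed graph sketching with tiny error: Connectivity and spanning tree construction," 2026, arXiv:2609.05795.

[14] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[15] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, vol. 39, 2009.

[16] R. Špalek, "A dual polynomial for OR," 2008, arXiv:0803.4516.

[17] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," in *Proc. STOC*, 2007.

[18] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.
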